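# Strong Datalog Rewritings Beyond the Signature of an Ontology

Claude

*Autonomous unpublished manuscript*

## Abstract

A datalog rewriting of an ontology is *strong* if the ontology entails it. Some rewritable ontologies have no strong rewriting. We ask whether this can always be remedied by extending the ontology conservatively with fresh predicates and then rewriting the extension, fresh predicates included. The remedy works for all q-Horn disjunctive programs, which cover the markable programs and the counterexample of Cuenca Grau et al. In general it fails: we present an $\mathcal{ELU}$ ontology that has a rewriting with binary predicates, but no conservative extension of which has a strong rewriting. In fact, each rewriting of this ontology has a predicate that does not compute the certain answers to any query. We also present $\mathcal{ELU}_\bot$ ontologies of size $O(m^2)$ for which the remedy works, but needs predicates of arity $\Theta(2^m)$.

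## 1 Introduction

Rewriting an ontology into datalog allows a rule engine to answer ground queries over it in polynomial time in the size of the data. For ontologies with disjunction a rewriting need not exist, and the boundary is by now well understood. Bienvenu et al. [2014] related rewritability to constraint satisfaction and showed it to be decidable for atomic queries over $\mathcal{SHI}$. Feier et al. [2019] studied conjunctive queries and monadic rewritings, and Kaminski et al. [2016] gave polynomial rewritings for the class of *markable* disjunctive programs.

Cuenca Grau et al. [2013] singled out the *strong* rewritings, which are those entailed by the ontology. A strong rewriting is a finite basis for all datalog consequences of the ontology, and thus a first-order counterpart of the Horn least upper bounds used in knowledge compilation [Selman and Kautz, 1996; del Val, 2005]. Cuenca Grau et al. found a rewritable $\mathcal{ELU}$ ontology without a strong rewriting, and they concluded that methods based on sound inference cannot handle all rewritable ontologies.

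Their argument depends on keeping the signature fixed. Reasoners, however, routinely add fresh predicates before drawing any inferences, for instance during normalisation. In propositional logic, such definitions can shrink a Horn least upper bound exponentially, although complexity considerations limit what they can achieve [Kautz and Selman, 1992]. For a rewritable ontology there is no obstacle from data complexity, which suggests the following question.

> *Does every datalog-rewritable ontology have a conservative extension that is strongly rewritable?*

To our knowledge, this question has not been considered before. We answer it as follows.

In Section 3, we show that the obstacle found by Cuenca Grau et al. disappears once definitions are allowed. Each *q-Horn* disjunctive program has a strongly rewritable extension by quantifier-free definitions. This class contains their ontology and all markable programs.

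In Section 4, we show that the answer is nevertheless negative. We present an $\mathcal{ELU}$-TBox that has a rewriting with at most binary predicates, but no strongly rewritable conservative extension, whatever the number and arity of the fresh predicates. We prove more: each rewriting of this TBox, even for one atomic query, derives a relation that is not the set of certain answers to any query in any language. The proof needs no complexity-theoretic assumptions. The obstacle is completeness for the fresh predicates, since soundness alone can be achieved by definitions.

In Section 5, we show that fresh predicates can be very costly even when they do help. We present $\mathcal{ELU}_\bot$-TBoxes of size $O(m^2)$ that have rewritings of size $O(m^2)$ with at most binary predicates, and for which the least arity of a strongly rewritable extension lies between $2^m/3$ and $2^m+1$.

The closest result in constraint satisfaction is by Barto et al. [2020], who used near-unanimity operations to characterise when $(k,k+1)$-consistency computes all $k$-ary projections of the solution set exactly. In our setting the program chooses which relations to compute, and its rules can have any number of variables. The difference matters: Horn clauses admit no near-unanimity operation, yet each datalog program is its own strong rewriting.

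Complete proofs are given in Appendices A–D.

## 2 Preliminaries

We work in first-order logic with individuals (constants), but with neither equality nor other function symbols. Each interpretation interprets all individuals. A *fact* is a ground atom, and an *ABox* is a finite set of facts. We write $\mathrm{sig}(\mathcal F)$ for the set of predicates in a set of sentences $\mathcal F$. A $\Sigma$-fact or $\Sigma$-ABox uses only predicates from $\Sigma$.

**Datalog and Disjunctive Datalog.** A *rule* is a universally closed implication from a conjunction of atoms (the *body*) to a disjunction of atoms (the *head*); we also read rules as clauses. A *datalog rule* has at most one head atom, and an empty head is written $\bot$. We allow empty bodies, nullary predicates, and variables that occur only in the head. A *datalog program* is a finite set of datalog rules, and it may mention individuals. A *disjunctive program* is a finite set of rules without individuals.

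**Ontologies.** An $\mathcal{ELU}$-concept is built from $\top$ and concept names using $\sqcap$, $\sqcup$, and $\exists R$ for role names $R$. The logic $\mathcal{ELU}_\bot$ also allows $\bot$. A *TBox* is a finite set of inclusions $C\sqsubseteq D$ between concepts, with the usual semantics, and $C\equiv D$ stands for two inclusions. All concrete TBoxes in this paper use $\exists$ only on the left-hand side, so they are equivalent to disjunctive programs.

**Queries and Rewritings.** A *ground query* $Q$ is a conjunction of atoms, all of whose variables are answer variables. Let $\Sigma=\mathrm{sig}(\mathcal F)$. A datalog program $\mathcal P$ is a *$Q$-rewriting* of $\mathcal F$ if $\mathcal P\cup\mathcal A$ and $\mathcal F\cup\mathcal A$ entail the same ground instances of $Q$ for each $\Sigma$-ABox $\mathcal A$. It is a *rewriting* of $\mathcal F$ if this holds for all ground queries over $\Sigma$ or, equivalently, if the two always entail the same $\Sigma$-facts. A rewriting is *strong* if $\mathcal F\models\mathcal P$.

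We assume that strong rewritings use only predicates from $\Sigma$. This loses no generality: by interpreting all other predicates as full relations, one sees that rules with such a predicate in the head, and body atoms with such a predicate, can be deleted.

## 3 Strong Rewritings via Definitions

We use a liberal notion of conservative extension for the negative results and a restrictive one for the positive results.

**Definition 1.** Let $\mathcal T$ be a TBox or a disjunctive program, and let $\Sigma=\mathrm{sig}(\mathcal T)$. An *extension* of $\mathcal T$ is a finite set of sentences $\mathcal F$ with $\Sigma\subseteq\mathrm{sig}(\mathcal F)$ such that

1. $\mathcal F\models\mathcal T$, and
2. $\mathcal F\cup\mathcal A$ and $\mathcal T\cup\mathcal A$ entail the same $\Sigma$-facts for each $\Sigma$-ABox $\mathcal A$.

The *arity* of $\mathcal F$ is the largest arity of its predicates. An extension is *definitional* if it consists of $\mathcal T$ and one sentence $\forall\vec x.[D(\vec x)\leftrightarrow\varphi_D(\vec x)]$ for each fresh predicate $D$, where $\varphi_D$ is a quantifier-free $\Sigma$-formula without individuals.

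Each model-conservative extension satisfies both conditions, and a strong rewriting of an extension of $\mathcal T$ is a rewriting of $\mathcal T$. Without condition 1 our question would be trivial, since one could take $\mathcal F$ to be a rewriting of $\mathcal T$.

**Example 2.** Cuenca Grau et al. [2013, Section 5] proved that the following TBox has no strong rewriting:
$$\top\sqsubseteq G\sqcup B\qquad \exists E.G\sqsubseteq B\qquad \exists E.B\sqsubseteq G.$$
It entails $G(a)$ whenever two $E$-paths of different parity lead from $a$ to the same individual, and no predicate can record partial progress along such paths. Now define $D_{XY}(x,y)\leftrightarrow X(x)\vee Y(y)$ for $X,Y\in\{G,B\}$. The extension entails rules such as
$$\to D_{GB}(x,x),\qquad E(x,y)\wedge D_{GB}(y,z)\to D_{BB}(x,z),\qquad D_{GG}(x,x)\to G(x),$$
which move a disjunction along the paths one edge at a time.

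To generalise this idea, we lift the q-Horn formulae of Boros et al. [1990] to the level of predicates.

**Definition 3.** A disjunctive program is *q-Horn* if each predicate $P$ can be given a number $w(P)\in\{0,\frac12,1\}$ so that the weights of the literals in each clause sum to at most 1. Here a positive literal with predicate $P$ has weight $w(P)$, and a negative one has weight $1-w(P)$.

The TBox from Example 2 is q-Horn via $w(E)=1$ and $w(G)=w(B)=\frac12$. In a markable program, some predicates are marked so that each rule has at most one marked body atom and at most one unmarked head atom, and a rule with a marked body atom has only marked head atoms [Kaminski et al., 2016]. Such a program is q-Horn: give weight 0 to the marked predicates and weight 1 to the others.

**Theorem 4.** *Each q-Horn disjunctive program has a definitional extension that has a strong rewriting.*

The extension names all clauses of weight at most 1 that have a bounded number of literals of weight 0. The proof shows that deriving a clause of this kind never requires a clause of another kind. Kučera and Savický [2020] use auxiliary variables in a related way to make unit propagation refutation-complete for propositional q-Horn formulae.

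## 4 The Limits of Fresh Predicates

In Theorem 4, the predicates introduced to derive the original facts also suffice to derive their own facts. We next present a TBox for which no finite set of predicates has this property.

### 4.1 Transparent Rewritings

We first isolate the only property of extensions that our lower bounds need.

**Definition 5.** Let $\mathcal T$ be a TBox and let $\Sigma=\mathrm{sig}(\mathcal T)$. A *generalised query* of arity $k$ is any mapping $q$ that assigns to each $\Sigma$-interpretation $I$ a $k$-ary relation $q(I)$ on its domain. A tuple $\vec a$ of individuals is a *certain answer* to $q$ over $\mathcal A$ if $\vec a^I\in q(I)$ for each model $I$ of $\mathcal T\cup\mathcal A$.

A datalog program $\mathcal P$ is *transparent* for $\mathcal T$ if each predicate $D$ occurring in a head of $\mathcal P$ has a generalised query $q_D$ such that, for each $\Sigma$-ABox $\mathcal A$ and each $\vec a$, we have $\mathcal P\cup\mathcal A\models D(\vec a)$ if and only if $\vec a$ is a certain answer to $q_D$ over $\mathcal A$.

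Thus each derived predicate of a transparent program has a meaning in the models of $\mathcal T$, and the program derives a fact exactly when this meaning is certain. For example, an auxiliary predicate might collect the certain instances of a complex concept. The query $q_D$ need not be definable in any logic.

**Proposition 6.** *A strong rewriting of an extension of a TBox $\mathcal T$ is a transparent rewriting of $\mathcal T$.*

### 4.2 A TBox Without Transparent Rewritings

In our TBox, each element carries three *values* from $\mathbb Z_3$, one at each of three *positions*. We use roles $R_1,R_2,R_3$ and the thirteen concept names $A_i^c$, $S_c$, and $L$, where $i\in\{1,2,3\}$ and $c\in\mathbb Z_3$. Each of these names $C$ stands for a set $[C]\subseteq\mathbb Z_3^3$:
$$\begin{aligned}
[A_i^c]&=\{t\mid t_i=c\},\\
[S_c]&=\{t\mid t_1\in\{0,1\}\text{ and }t_2=t_1+c\},\\
[L]&=\{t\mid t_1=0\}\cup\{t\mid t_1=1\text{ and }t_2=t_3\}.
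\end{aligned}$$
In $L$, the first value is a *guard* that switches on an equality between the other two. Let $\widehat C=\bigsqcup_{t\in[C]}(A_1^{t_1}\sqcap A_2^{t_2}\sqcap A_3^{t_3})$. The TBox $\mathcal T_\infty$ is shown in Table 1.

**Table 1:** The TBox $\mathcal T_\infty$, with $i,j\in\{1,2,3\}$ and $c,d,e\in\mathbb Z_3$

| | Axiom | Condition |
|---|---|---|
| $\gamma_1$ | $\top\sqsubseteq A_i^0\sqcup A_i^1\sqcup A_i^2$ | |
| $\gamma_2$ | $A_i^c\sqcap A_i^d\sqsubseteq A_j^e$ | $c\ne d$ |
| $\gamma_3$ | $\exists R_i.A_1^c\sqsubseteq A_i^c$ | |
| $\gamma_4$ | $C\equiv\widehat C$ | $C\in\{S_0,S_1,S_2,L\}$ |

In a model of $\mathcal T_\infty$, an element either is *regular*, with exactly one value at each position, or it *clashes* and belongs to all thirteen concept names. By $\gamma_3$, each $R_i$-successor of a regular element is regular, and its first value is the $i$-th value of that element.

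**Theorem 7.** *The $\mathcal{ELU}$-TBox $\mathcal T_\infty$ satisfies the following:*

1. *it has a rewriting whose predicates have arity at most two;*
2. *it has no transparent $Q$-rewriting for $Q=A_1^0(x)$; and*
3. *none of its extensions has a strong rewriting.*

The rewriting for item 1 assumes values for the queried individual and enforces arc consistency. It is entailed by a definitional extension of $\mathcal T_\infty$, much like the canonical programs of Feder and Vardi [1998]. What it lacks is completeness for its auxiliary predicates. The next example explains why attempts to repair this lead to an infinite regress.

**Example 8.** Consider a long chain of positions $y_0,\dots,y_N$ with $y_0=0$ and $y_N=1$. Let consecutive positions be linked by $L$, with guards $x_1,\dots,x_k$ used in rotation. Then it is certain that
$$\text{not all of }x_1,\dots,x_k\text{ are }1.\tag{1}$$
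To derive (1) with rules of bounded size, a program could pass along the chain the statement
$$\text{if all of }x_1,\dots,x_k\text{ are }1,\text{ then }y=0.\tag{2}$$
A transparent program must then derive (2) on every ABox where it is certain. But $y$ may itself be a guard, and then (2) is statement (1) for the $k+1$ guards $x_1,\dots,x_k,y$.

The proof of item 2 shows that no choice of predicates avoids this regress. First, we construct ABoxes on which each derived fact, whatever its query $q_D$, expresses a condition on boundedly many values. Second, we take any fact that behaves like (1) and inspect its derivation over a long chain. Third, we show that the first fact in the derivation that depends on many links behaves, after a substitution, like (1) with one more guard. Item 3 then follows from Proposition 6.

## 5 The Arity of Fresh Predicates

The regress in Example 8 stops if a position can guard only positions of a higher *level* and there are finitely many levels. The TBox $\mathcal T_m$ has $2^m$ levels, written in binary.

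For $1\le j\le m$ and $b\in\{0,1\}$, the concept name $B_{i,j}^b$ says that the $j$-th most significant digit of the level of position $i$ is $b$. A position *has a level* if all $m$ digits are present. We use the following abbreviations:
$$\begin{aligned}
\mathsf{Lev}&=\mathop{\sqcap}_j\,(B_{1,j}^0\sqcup B_{1,j}^1),\qquad
\mathsf{Eq}_{i,i'}^j=\bigsqcup_b\,(B_{i,j}^b\sqcap B_{i',j}^b),\qquad
\mathsf{Act}_{S_c}=\mathop{\sqcap}_j\mathsf{Eq}_{1,2}^j,\\
\mathsf{Act}_L&=\mathsf{Lev}\sqcap\mathop{\sqcap}_j\mathsf{Eq}_{2,3}^j\sqcap\bigsqcup_j\Big(B_{1,j}^0\sqcap B_{2,j}^1\sqcap\mathop{\sqcap}_{j'<j}\mathsf{Eq}_{1,2}^{j'}\Big).
\end{aligned}$$
Thus $\mathsf{Lev}$ says that position 1 has a level, $\mathsf{Act}_{S_c}$ says that positions 1 and 2 have the same level, and $\mathsf{Act}_L$ says that the three positions have levels $\ell_1<\ell_2=\ell_3$. We call $C$ *active* at the elements satisfying $\mathsf{Act}_C$. The TBox $\mathcal T_m$ is shown in Table 2; it has $O(m^2)$ symbols.

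**Table 2:** The TBox $\mathcal T_m$

| | Axiom | Condition |
|---|---|---|
| $\delta_1$ | $\top\sqsubseteq A_i^0\sqcup A_i^1\sqcup A_i^2$ | |
| $\delta_2$ | $A_i^c\sqcap A_i^d\sqsubseteq\bot$ | $c\neq d$ |
| $\delta_3$ | $B_{i,j}^0\sqcap B_{i,j}^1\sqsubseteq\bot$ | |
| $\delta_4$ | $\exists R_i.B_{1,j}^b\sqsubseteq B_{i,j}^b$ | |
| $\delta_5$ | $\exists R_i.(\mathsf{Lev}\sqcap A_1^c)\sqsubseteq A_i^c$ | |
| $\delta_6$ | $\mathsf{Act}_C\sqcap C\equiv\mathsf{Act}_C\sqcap\widehat C$ | $C\in\{S_0,S_1,S_2,L\}$ |

**Theorem 9.** *For each $m\ge2$, the $\mathcal{ELU}_\bot$-TBox $\mathcal T_m$ satisfies the following:*

1. *it has a rewriting of size $O(m^2)$ whose predicates have arity at most two;*
2. *each of its transparent $Q$-rewritings for $Q=A_1^0(x)$, and hence each of its strongly rewritable extensions, has a predicate of arity at least $2^m/3$; and*
3. *it has a strongly rewritable definitional extension of arity at most $2^m+1$.*

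Item 2 is proved by running the regress once per level. For item 3, we name all guarded equations that have at most one guard from each lower level. To decide whether such an equation is certain, one may have to assume one further guard. That guard has the level of the equation, so the enlarged set again has at most one guard per level.

## 6 Outlook

Rewritability, strong rewritability of some extension, and strong rewritability are three different notions. We do not know whether the middle one is decidable for $\mathcal{ELU}$ or $\mathcal{SHI}$. A related question is whether the arity needed, when finite, is bounded by a computable function of the TBox; Theorem 9 excludes a polynomial bound for $\mathcal{ELU}_\bot$. It would also be useful to find an algebraic condition that explains both Theorem 4 and item 3 of Theorem 9.

## A Proofs for Sections 3 and 4.1

We begin with a standard criterion, which is also used in Appendix D. Let $\mathcal F$ be a finite set of sentences without individuals, and let $\Delta$ be a finite nonempty set of individuals. A set $\Phi$ of $\mathrm{sig}(\mathcal F)$-facts over $\Delta$ is *$n$-closed* if, for each $\Psi\subseteq\Phi$ with $|\Psi|\le n$, the set $\mathcal F\cup\Psi$ is satisfiable and all $\mathrm{sig}(\mathcal F)$-facts over $\Delta$ that it entails are in $\Phi$.

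**Lemma 10.** *Assume that, for some $n$, every $n$-closed set $\Phi$ over every $\Delta$ has the following property: $\mathcal F\cup\Phi$ is satisfiable and entails no $\mathrm{sig}(\mathcal F)$-fact over $\Delta$ outside $\Phi$. Then $\mathcal F$ has a strong rewriting.*

*Proof.* Let $\mathcal P$ consist of all datalog rules over $\mathrm{sig}(\mathcal F)$ that are entailed by $\mathcal F$, mention no individuals, and have at most $n$ body atoms. Up to variable renaming, $\mathcal P$ is finite.

Assume that $\mathcal P\cup\mathcal A\not\models\alpha$. Let $\Delta$ contain the individuals of $\mathcal A$ and $\alpha$, and let $\Phi$ be the set of facts over $\Delta$ entailed by $\mathcal P\cup\mathcal A$. Each entailment of a fact or of $\bot$ from $\mathcal F$ and at most $n$ facts becomes a rule of $\mathcal P$ when individuals are replaced by variables. Hence $\Phi$ is $n$-closed. Since $\mathcal A\subseteq\Phi$ and $\alpha\notin\Phi$, we have $\mathcal F\cup\mathcal A\not\models\alpha$. The converse follows from $\mathcal F\models\mathcal P$. ∎

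*Proof of Theorem 4.* Fix weights for the program, and let $k\ge1$ bound the number of literals of weight 0 in each of its clauses. Call a clause *light* if its total weight is at most 1 and it has at most $k$ literals of weight 0. Light clauses have at most $k+2$ literals. Hence, up to renaming, there are finitely many light clauses whose arguments are pairwise distinct variables. Let $\mathcal F$ be the definitional extension with one fresh predicate for each of them. Modulo $\mathcal F$, each fact is equivalent to a light ground clause, and vice versa.

Let $\Phi$ be $(k+1)$-closed over $\Delta$, and let $\mathcal C$ be the set of light ground clauses over $\Delta$ that are equivalent to members of $\Phi$. Then $\mathcal C$ contains all ground instances of the program over $\Delta$, it contains each light clause over $\Delta$ entailed by at most $k+1$ of its members, and it does not contain the empty clause.

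We show that each light ground clause $C\notin\mathcal C$ over $\Delta$ is falsified by a truth assignment satisfying $\mathcal C$. Such an assignment yields a model of $\mathcal F\cup\Phi$ with domain $\Delta$, so Lemma 10 then applies.

Write $C=C_0\vee C_1$, where $C_0$ collects the literals of weight 0. Then $C_1$ is either one literal of weight 1 or a clause with at most two literals, each of weight $\frac12$.

- Make a literal $l$ of weight 1 true if and only if $C_0\vee l\in\mathcal C$. This fixes all atoms whose predicate has weight 0 or 1. For $l\in C_0$, the clause $C_0\vee\bar l$ is a light tautology, so $l$ is false. If $C_1$ is a literal of weight 1, it is false as well.

- Let $\mathcal K$ be the set of clauses $E$ with at most two literals, each of weight $\frac12$, such that $C_0\vee E\in\mathcal C$. This set is closed under resolution. Let $E^*$ be the empty clause if $C_1$ is a literal of weight 1, and let $E^*=C_1$ otherwise. Since $C\notin\mathcal C$, the clause $E^*$ is not a tautology and has no subclause in $\mathcal K$. Resolution derives a subclause of each non-tautological entailed clause [Lee, 1967], so $\mathcal K\not\models E^*$. Fix the remaining atoms so as to satisfy $\mathcal K$ and falsify $E^*$.

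This assignment falsifies $C$. Now take a clause $E_0\vee E_1\in\mathcal C$, split in the same way, and assume that $E_0$ is false. Then $C_0\vee\bar l\in\mathcal C$ for each $l\in E_0$. These at most $k$ clauses together with $E_0\vee E_1$ entail the light clause $C_0\vee E_1$, which is therefore in $\mathcal C$. By construction, $E_1$ is true. ∎

*Proof of Proposition 6.* Let $\mathcal P$ be a strong rewriting of an extension $\mathcal F$. By condition 2 of Definition 1, it is a rewriting of $\mathcal T$. Let $q_D(I)$ be the intersection of the relations $D^J$ over all expansions $J$ of $I$ that satisfy $\mathcal F$; if there is none, $q_D(I)$ is the full relation. Since $\mathcal F\models\mathcal T$, a tuple $\vec a$ is a certain answer to $q_D$ over $\mathcal A$ if and only if $\mathcal F\cup\mathcal A\models D(\vec a)$. The latter is equivalent to $\mathcal P\cup\mathcal A\models D(\vec a)$. ∎

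## B Proofs of Item 1 of Theorems 7 and 9

We use the set-function argument for the completeness of arc consistency [Feder and Vardi, 1998; Dalmau and Pearson, 1999]. Each two-element subset of $\mathbb Z_3$ has the form $\{c,c+1\}$ for exactly one $c$. Define $\mu(\{c\})=\mu(\{c,c+1\})=c$ and $\mu(\mathbb Z_3)=0$.

**Lemma 11.** *Let $C$ be one of the thirteen concept names, and let $W_1,W_2,W_3\subseteq\mathbb Z_3$ be nonempty. Assume that, for each $i$, each element of $W_i$ is the $i$-th entry of a triple in $[C]\cap(W_1\times W_2\times W_3)$. Then $(\mu(W_1),\mu(W_2),\mu(W_3))\in[C]$.*

*Proof.* For $C=A_i^c$ we have $W_i=\{c\}$. For $C=S_c$ we have $W_1\subseteq\{0,1\}$ and $W_2=W_1+c$, so $\mu(W_1)\in\{0,1\}$ and $\mu(W_2)=\mu(W_1)+c$. For $C=L$ we have $W_1\subseteq\{0,1\}$. If $0\in W_1$, then $\mu(W_1)=0$; otherwise $W_1=\{1\}$, and so $W_2=W_3$. ∎

*Proof of Theorem 7, item 1.* Let $\mathcal P$ contain the following rules for all $t\in\mathbb Z_3^3$, all $i$ and $c$, and all thirteen concept names $C$:
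$$\begin{array}{rcll}
&\to&\mathit{In}(x,x)&(3)\\
\mathit{In}(x,y)\wedge R_i(y,z)&\to&\mathit{In}(x,z)&(4)\\
&\to&\mathit{No}_{t,i,c}(x,x)\quad\text{if }c\ne t_i&(5)\\
\mathit{In}(x,y)\wedge R_i(y,z)\wedge\mathit{No}_{t,i,c}(x,y)&\to&\mathit{No}_{t,1,c}(x,z)&(6)\\
\mathit{In}(x,y)\wedge R_i(y,z)\wedge\mathit{No}_{t,1,c}(x,z)&\to&\mathit{No}_{t,i,c}(x,y)&(7)\\
\mathit{In}(x,y)\wedge C(y)\wedge\bigwedge_{(j,d)\in Z}\mathit{No}_{t,j,d}(x,y)&\to&\mathit{No}_{t,i,c}(x,y)&(8)\\
\bigwedge_{d\in\mathbb Z_3}\mathit{No}_{t,i,d}(x,y)&\to&\mathit{Bad}_t(x)&(9)\\
\bigwedge_{u\notin[C]}\mathit{Bad}_u(x)&\to&C(x)&(10)
\end{array}$$
Rule (8) is included for each $Z\subseteq\{1,2,3\}\times\mathbb Z_3$ such that every $u\in[C]$ with $u_i=c$ has $(j,u_j)\in Z$ for some $j$.

(Soundness) In a model of $\mathcal T_\infty$, interpret the new predicates as follows.

- $\mathit{In}(x,y)$: if $x$ is regular, then so is $y$.
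- $\mathit{No}_{t,i,c}(x,y)$: if $x$ is regular with values $t$, then $y$ is regular and its $i$-th value is not $c$.
- $\mathit{Bad}_t(x)$: $x$ is not a regular element with values $t$.

These definitions are quantifier-free. By $\gamma_4$ and the observations after Table 1, they satisfy (3)–(10).

(Completeness) Only asserted role facts are entailed, as one sees by letting all individuals clash. Assume that $\mathcal P\cup\mathcal A\not\models C(a)$. By (10), there is $t\notin[C]$ such that $\mathit{Bad}_t(a)$ is not derived. For each $b$ such that $\mathit{In}(a,b)$ is derived, let $W(b,i)$ be the set of those $c$ for which $\mathit{No}_{t,i,c}(a,b)$ is not derived. By (9), these sets are nonempty.

Give each such $b$ the values $\mu(W(b,i))$, let all other individuals clash, interpret the roles as in $\mathcal A$, and interpret $S_c$ and $L$ according to $\gamma_4$. Rules (4), (6), and (7) ensure $\gamma_3$. Rule (8) and Lemma 11 ensure that the unary facts of $\mathcal A$ hold. By (5), the individual $a$ has values $t$. We have thus obtained a model of $\mathcal T_\infty\cup\mathcal A$ that falsifies $C(a)$. ∎

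*Proof of Theorem 9, item 1.* Modify $\mathcal P$ as follows.

- Replace (3) and (4) with $\to\mathit{In}(x,y)$.
- Add $\delta_3$, $\delta_4$, and $\bigwedge_t\mathit{Bad}_t(x)\to\bot$.
- Add rules that evaluate $\mathsf{Lev}$ and each $\mathsf{Act}_C$, using one unary predicate per subconcept.
- Add $\mathsf{Lev}(z)$ to the bodies of (6) and (7).
- For $C\in\{S_0,S_1,S_2,L\}$, add $\mathsf{Act}_C(y)$ to the body of (8) and $\mathsf{Act}_C(x)$ to the body of (10).

The result has size $O(m^2)$. Soundness holds as before, since all elements are now regular.

For completeness, assume that the program and $\mathcal A$ do not entail $\alpha$; in particular, they are satisfiable. If $\alpha=C(a)$, where $C$ is some $A_i^c$ or $\mathsf{Act}_C(a)$ is derived, choose $t\notin[C]$ such that $\mathit{Bad}_t(a)$ is not derived. Otherwise, choose any $a$ and $t$ such that $\mathit{Bad}_t(a)$ is not derived.

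Assign values to all individuals using $\mu$ as above. Interpret the roles as in $\mathcal A$ and the $B_{i,j}^b$ by the derived facts. Interpret each $C\in\{S_0,S_1,S_2,L\}$ as $\widehat C$ where it is active, and as in $\mathcal A$ elsewhere. Rules (6) and (7) ensure $\delta_5$, and rule (8) and Lemma 11 ensure the remaining facts of $\mathcal A$. This is a model of $\mathcal T_m\cup\mathcal A$ that falsifies $\alpha$. ∎

## C Proofs of the Lower Bounds in Theorems 7 and 9

We treat both theorems together. Let $\mathcal T$ be $\mathcal T_\infty$ or $\mathcal T_m$. For $\mathcal T_m$, let $\lambda_k=k-1$ for $1\le k\le2^m$. For $\mathcal T_\infty$, we use a single level 0 and let $\lambda_k=0$ for all $k\ge1$.

Let $\mathcal P$ be a transparent $Q$-rewriting of $\mathcal T$ for $Q=A_1^0(x)$. Call a fact *relevant* if its predicate is $A_1^0$ or occurs in a head of $\mathcal P$. Let $r$ be the largest arity of these predicates, let $n\geq1$ bound the number of body atoms in the rules of $\mathcal P$, and let
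$$s=3r,\qquad N=ns(s+1)+1.$$

### Colourings

Let $V$ be a set of *nodes* that contains, for each level $\ell$, three *anchors* $o_{\ell,0},o_{\ell,1},o_{\ell,2}$ and $N+2s$ further nodes of that level. We use the triples $\langle v_1,v_2,v_3\rangle\in V^3$ as individuals, and we assume that they do not occur in $\mathcal P$. All facts below use only these individuals and those of $\mathcal P$. Let $\mathrm{nd}(\alpha)$ be the set of nodes occurring in the triples of a fact $\alpha$. If $\alpha$ is relevant, then $|\mathrm{nd}(\alpha)|\le s$.

Let $\mathcal B$ be the ABox that contains

- $R_i(\langle v_1,v_2,v_3\rangle,\langle w_1,w_2,w_3\rangle)$ whenever $v_i=w_1$;
- $A_1^c(\langle o,o,o\rangle)$ for each anchor $o=o_{\ell,c}$; and
- for $\mathcal T_m$, the facts $B_{i,j}^b(\langle v_1,v_2,v_3\rangle)$ that give position $i$ the level of $v_i$.

A *constraint* is a fact $C(\langle v_1,v_2,v_3\rangle)$ with $C$ one of the thirteen concept names. For $\mathcal T_m$ and $C\in\{S_0,S_1,S_2,L\}$, we also require that the levels of the nodes make $C$ active. A *colouring* is a mapping $h:V\to\mathbb Z_3$ with $h(o_{\ell,c})=c$ for all anchors. It *satisfies* the above constraint if $(h(v_1),h(v_2),h(v_3))\in[C]$.

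Let $\mathcal M_h$ consist of $\mathcal B$ and all constraints satisfied by $h$. We say that $h$ *forces* $\alpha$ if $\mathcal P\cup\mathcal M_h\models\alpha$.

**Lemma 12.**

1. *A colouring $h$ forces $A_1^0(\langle v,v,v\rangle)$ if and only if $h(v)=0$. In particular, $\mathcal P\cup\mathcal M_h$ is satisfiable.*
2. *If colourings $h$ and $h'$ agree on $\mathrm{nd}(\alpha)$ and $h$ forces $\alpha$, then $h'$ forces $\alpha$.*
3. *Let $\Gamma$ be a set of constraints satisfied by some colouring, and let $\alpha$ be relevant. If each colouring satisfying $\Gamma$ forces $\alpha$, then $\mathcal P\cup\mathcal B\cup\Gamma\models\alpha$.*

*Proof.* (1) If $h(v)=0$, the fact is in $\mathcal M_h$. Otherwise it is false in $\mathcal M_h$ read as an interpretation with domain $V^3$. This interpretation is a model of $\mathcal T$, and $\mathcal P$ is a $Q$-rewriting, so $h$ does not force the fact. Taking $v=o_{0,1}$ shows satisfiability.

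(2) Let $f:V\to V$ fix the nodes in $\mathrm{nd}(\alpha)$ and map each other node $v$ of level $\ell$ to $o_{\ell,h(v)}$. Then $f$ preserves levels, it fixes the anchors, and $h'\circ f=h$. Applied componentwise to triples, $f$ maps $\mathcal M_h$ into $\mathcal M_{h'}$ and leaves $\alpha$ and $\mathcal P$ unchanged. Entailment is preserved under such substitutions.

(3) Let $I$ be a model of $\mathcal T\cup\mathcal B\cup\Gamma$. We claim that $I\models\mathcal M_h$ for some colouring $h$ satisfying $\Gamma$.

Suppose first that some triple $\langle w_1,w_2,w_3\rangle$ clashes in $I$, which is possible only for $\mathcal T_\infty$. Each triple $\langle v_1,v_2,v_3\rangle$ has an $R_1$-edge to $\langle v_1,w_1,w_1\rangle$, which has an $R_2$-edge to the clashing triple. Hence all triples clash, and $I$ satisfies every $\mathcal M_h$.

Otherwise, let $h(v)$ be the first value of $\langle v,v,v\rangle$ in $I$. By $\gamma_3$ or $\delta_5$, each triple $\langle v_1,v_2,v_3\rangle$ has the values $h(v_1),h(v_2),h(v_3)$. By $\gamma_4$ or $\delta_6$, a constraint then holds in $I$ if and only if $h$ satisfies it. This proves the claim.

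Now let $\alpha=D(\vec a)$, and let $q_D$ be as in Definition 5; for $D=A_1^0$ take $q_D(I)=D^I$. The colouring $h$ from the claim forces $\alpha$, so $\vec a$ is a certain answer to $q_D$ over $\mathcal M_h$, and thus $\vec a^I\in q_D(I)$. Since $I$ was arbitrary, $\vec a$ is a certain answer over $\mathcal B\cup\Gamma$, and so $\mathcal P\cup\mathcal B\cup\Gamma\models\alpha$. ∎

### Corners

The next definition captures the facts that behave like statement (1) of Example 8. We write $\mathbf 1$ for $(1,\dots,1)$.

**Definition 13.** A *$k$-pattern* $\tau$ maps each node to a constant $c\in\mathbb Z_3$ or to an expression $\xi_i+c$ with $1\le i\le k$. It must map each anchor $o_{\ell,c}$ to $c$, and it may use $\xi_i$ only on nodes of level $\lambda_i$. For $b\in\{0,1\}^k$, let $\tau[b]$ be the colouring obtained by substituting $b_i$ for each $\xi_i$.

A *$k$-corner* is a pair $(\alpha,\tau)$ of a relevant fact and a $k$-pattern such that, for all $b\in\{0,1\}^k$, the colouring $\tau[b]$ forces $\alpha$ if and only if $b\ne\mathbf 1$.

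In a $k$-corner, each $\xi_i$ is used on some node of $\mathrm{nd}(\alpha)$. Otherwise, by Lemma 12(2), changing the $i$-th entry of $\mathbf 1$ would not affect whether $\alpha$ is forced. Hence
$$\text{a }k\text{-corner can exist only if }k\le s.\tag{11}$$

**Lemma 14.** *If a $k$-corner exists, $k\geq 1$, and $\lambda_{k+1}$ is defined, then a $(k+1)$-corner exists.*

*Proof.* Let $(\alpha,\tau)$ be a $k$-corner, and let $\lambda=\lambda_{k+1}$. We proceed in four steps.

*Step 1: an ABox on which $\alpha$ is derived.* Choose nodes $x_1,\dots,x_k$ of levels $\lambda_1,\dots,\lambda_k$ and nodes $y_1,\dots,y_{N-1}$ of level $\lambda$. By (11) and the size of $V$, we can choose them to be pairwise distinct, different from the anchors, and outside $\mathrm{nd}(\alpha)$. Let $y_0=o_{\lambda,0}$ and $y_N=o_{\lambda,1}$.

For each $v\in\mathrm{nd}(\alpha)$, let $\Gamma_0$ contain $S_c(\langle x_i,v,v\rangle)$ if $\tau(v)=\xi_i+c$, and $A_1^c(\langle v,v,v\rangle)$ if $\tau(v)=c$. Write $h(\vec x)$ for $(h(x_1),\dots,h(x_k))$. A colouring $h$ satisfies $\Gamma_0$ if and only if $h(\vec x)\in\{0,1\}^k$ and $h$ agrees with $\tau[h(\vec x)]$ on $\mathrm{nd}(\alpha)$. By Lemma 12(2), such an $h$ forces $\alpha$ if and only if $h(\vec x)\ne\mathbf 1$.

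For $1\le j\le N$, the *$j$-th link* is the constraint $L(\langle x_i,y_{j-1},y_j\rangle)$, where $i\equiv j\pmod k$. Let $E$ be the set of all links. For $J\subseteq E$, a *$J$-solution* is a colouring that satisfies $\Gamma_0\cup J$. We say that $J$ *supports* a fact if each $J$-solution forces it. Supersets of supports are supports.

There is an $E$-solution with all guards 0, and there is none with all guards 1. Hence $E$ supports $\alpha$, and Lemma 12(3) gives $\mathcal P\cup\mathcal A\models\alpha$ for $\mathcal A=\mathcal B\cup\Gamma_0\cup E$. Since $\mathcal A\subseteq\mathcal M_h$ for an $E$-solution $h$, the set $\mathcal P\cup\mathcal A$ is satisfiable. Thus $\alpha$ has a derivation from $\mathcal A$ by ground instances of rules of $\mathcal P$.

No proper subset $J$ of $E$ supports $\alpha$. Indeed, there is a $J$-solution with all guards 1: give the $y_j$ colour 0 before some missing link and colour 1 after it.

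*Step 2: a fact that depends on many links, but not on all.* Let $K=(s+1)k$, and call a fact *cheap* if it has a support with at most $K$ links. By (11), we have $K\le nK<N$. All facts in $\mathcal A$ are cheap, and $\alpha$ is not.

Let $\beta$ be the first fact in the derivation that is not cheap. It is the head of a rule instance with cheap body atoms, so it is relevant. A colouring that forces these body atoms forces $\beta$, so $\beta$ has a support with at most $nK$ links. Let $J$ be an inclusion-minimal support of $\beta$ inside it. Then $K<|J|<N$.

*Step 3: a segment on which $\beta$ depends.* Cut the chain $y_0,\dots,y_N$ at the nodes in $\mathrm{nd}(\beta)$. This yields at most $s+1$ segments, so some segment $\Pi$ contains more than $k$ links of $J$. Let $y_p$ and $y_q$, with $p<q$, be its endpoints, and let $J'=J\setminus\Pi$.

We claim that a $J'$-solution $h$ forces $\beta$ in each of the following cases:

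- (a) $h(y_p)=h(y_q)$;
- (b) some link of $\Pi$ is not in $J$;
- (c) $h(x_i)=0$ for some $i$.

The inner nodes of $\Pi$ are not anchors, and they do not occur in $\beta$, $\Gamma_0$, or $J'$. By Lemma 12(2), it therefore suffices to recolour them so that $h$ becomes a $J$-solution. In case (a), give them the colour $h(y_p)$. In case (b), use $h(y_p)$ before the missing link and $h(y_q)$ after it. In case (c), do the same at a link of $\Pi$ guarded by $x_i$, which exists because $\Pi$ has more than $k$ consecutive links. This proves the claim.

By the minimality of $J$, some $J'$-solution $g$ does not force $\beta$. By (b) and (c), we have $\Pi\subseteq J$ and $g(\vec x)=\mathbf 1$. In particular, $g$ gives the same colour to the two ends of each link in $J'$.

*Step 4: the new guard.* Since $|J|<N$, some link outside $\Pi$ is not in $J$. If such a link has an index greater than $q$, take the least such index $j$ and let $U=\{y_q,\dots,y_{j-1}\}$. Otherwise take the greatest index $j\le p$ of such a link and let $U=\{y_j,\dots,y_p\}$. In both cases $U$ contains no anchor, it contains exactly one endpoint of $\Pi$, and no link of $J'$ has exactly one end in $U$. Moreover, $g$ is constant on $U$.

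For $c\in\mathbb Z_3$, let $g_c$ be obtained from $g$ by giving colour $c$ to all of $U$. Each $g_c$ is a $J'$-solution. One of them is $g$ and does not force $\beta$, and one of them satisfies (a) and does. Going around $\mathbb Z_3$, we find $c$ such that $g_c$ forces $\beta$ and $g_{c+1}$ does not. Define the $(k+1)$-pattern
$$\tau'(v)=\begin{cases}\xi_i&\text{if }v=x_i,\\ \tau(v)&\text{if }v\in\mathrm{nd}(\alpha),\\ \xi_{k+1}+c&\text{if }v\in U,\\ g(v)&\text{otherwise.}\end{cases}$$

For each $b\in\{0,1\}^{k+1}$, the colouring $\tau'[b]$ satisfies $\Gamma_0$ and gives the same colour to the two ends of each link in $J'$. Hence it is a $J'$-solution. If $b_i=0$ for some $i\le k$, it forces $\beta$ by (c). Otherwise it equals $g_{c+b_{k+1}}$, so it forces $\beta$ if and only if $b_{k+1}=0$. Thus $(\beta,\tau')$ is a $(k+1)$-corner. ∎

*Proof of Theorem 7, items 2 and 3, and Theorem 9, item 2.* Take a node $v$ of level $\lambda_1$ that is not an anchor, and a 1-pattern $\tau$ with $\tau(v)=\xi_1$. By Lemma 12(1), the pair $(A_1^0(\langle v,v,v\rangle),\tau)$ is a 1-corner.

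For $\mathcal T_\infty$, Lemma 14 yields a $k$-corner for every $k$. This contradicts (11), so $\mathcal P$ does not exist. For $\mathcal T_m$, it yields a $2^m$-corner, so $3r\ge2^m$. Since $m\geq 2$, we have $r>1$, and so $r$ is the arity of a head predicate of $\mathcal P$. The claims about extensions follow from Proposition 6. ∎

## D Proof of Item 3 of Theorem 9

### The Extension

Let $\Lambda=2^m$. In this appendix, a *position* is a pair $(a,i)$ of an individual and an index $i\in\{1,2,3\}$. In each model of $\mathcal T_m$, a position has exactly one value and at most one level. We also use a symbol $o$, which has value 0 and counts as having each of the levels $0,\dots,\Lambda$. We consider two kinds of *statements*.

- $\mathsf{Bit}_\ell(x)$, for $\ell<\Lambda$, says that position $x$ has level $\ell$ and value 0 or 1.
- $[H\Rightarrow v=u+c]_\ell$, for $\ell\le\Lambda$, is formed from a set $H$ of $\mathsf{Bit}$ statements with pairwise distinct levels below $\ell$, and from $u$ and $v$ that are positions or $o$. For $\ell=\Lambda$ we require $u=v=o$. It says that all statements in $H$ hold, that $u$ and $v$ have level $\ell$, and that the values of $u$ and $v$ satisfy the equation if all positions in $H$ have value 1.

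We write $[H\Rightarrow\bot]$ for $[H\Rightarrow o=o+1]_\Lambda$, and $H_{<\ell}$ for the part of $H$ with levels below $\ell$.

Each statement is a quantifier-free condition on at most $\Lambda+1$ individuals, and there are finitely many statements up to the choice of individuals. Let $\mathcal F$ be the definitional extension of $\mathcal T_m$ with a fresh predicate for each of these forms. We identify statements with the corresponding facts.

We apply Lemma 10 with $n=2\Lambda+3m+2$. Let $\Phi$ be $n$-closed over $\Delta$. Each inference from members of $\Phi$ made below has at most $n$ premises. Levels and activity always refer to the facts $B_{i,j}^b(a)$ in $\Phi$. A position $x$ is a *bit* if $\mathsf{Bit}_\ell(x)\in\Phi$ for some $\ell$. If a statement is in $\Phi$, then so are the $\mathsf{Bit}$ statements and the level facts that it asserts.

Given the level facts, the following original facts can be translated into statements.

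- If $(a,i)$ has level $\ell$, then $A_i^c(a)$ is equivalent to $[\emptyset\Rightarrow(a,i)=o+c]_\ell$.
- An active fact $S_c(a)$ at level $\ell$ is equivalent to the conjunction of $\mathsf{Bit}_\ell((a,1))$ and $[\emptyset\Rightarrow(a,2)=(a,1)+c]_\ell$.
- An active fact $L(a)$ with levels $\ell'<\ell$ is equivalent to $[\{\mathsf{Bit}_{\ell'}((a,1))\}\Rightarrow(a,3)=(a,2)]_\ell$.

Such a fact is in $\Phi$ if and only if its translation is. Furthermore, if $R_i(a,b)\in\Phi$ and $(b,1)$ has level $\ell$, then $[\emptyset\Rightarrow(a,i)=(b,1)]_\ell\in\Phi$.

### Constructing Models

A *context* is a set $H\subseteq\Phi$ of $\mathsf{Bit}$ statements with pairwise distinct levels such that $[H\Rightarrow\bot]\notin\Phi$. The empty set is a context, since $[\emptyset\Rightarrow\bot]$ is unsatisfiable.

Fix a context $H$ and a level $\ell<\Lambda$. On $o$ and the positions of level $\ell$, let $u\sim v$ if $[H_{<\ell}\Rightarrow v=u+c]_\ell\in\Phi$ for some $c$, which we call the *offset* from $u$ to $v$. By closedness, $\sim$ is an equivalence relation and offsets add up. Offsets are unique, because two different ones would yield $[H\Rightarrow\bot]\in\Phi$.

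Call a class *free* if it does not contain $o$. Any two bits in a free class have offset 0. Otherwise they can be named $u$ and $v$ so that the offset from $u$ to $v$ is 1, and this entails $[H_{<\ell}\Rightarrow u=o]_\ell$.

An *$H$-assignment* gives values to all positions over $\Delta$ subject to the following conditions.

- All offsets are respected, with $o$ having value 0.
- The bits in a free class have value 1 if the class contains a position of $H$, and value 0 otherwise.
- A position $(a,i)$ without a level has value $c$ if $A_i^c(a)\in\Phi$. By $\delta_2$, there is at most one such $c$.

Such assignments exist. One can choose freely the value of one member of each free class without bits, and the value of each position without a level that the last condition leaves open.

An $H$-assignment defines an interpretation with domain $\Delta$. The roles and the $B_{i,j}^b$ are interpreted as in $\Phi$, and the $A_i^c$ by the values. Each $C\in\{S_0,S_1,S_2,L\}$ is interpreted as $\widehat C$ where it is active, and as in $\Phi$ elsewhere. The fresh predicates are interpreted by their definitions.

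**Lemma 15.** *For a context $H$, each $H$-assignment gives value 1 to all positions in $H$ and defines a model of $\mathcal F\cup\Phi$.*

*Proof.* If a bit had offset 2 from $o$, or if a position in $H$ had offset 0 from $o$, closedness would give $[H\Rightarrow\bot]\in\Phi$. Together with the condition on free classes, this shows that all bits have value 0 or 1, and that all positions in $H$ have value 1.

Consider $[H'\Rightarrow v=u+c]_\ell\in\Phi$ such that all positions in $H'$ have value 1. Each such position $x$ is a bit of some level $\ell'<\ell$. By the definition of $H$-assignments, $\Phi$ contains either $[H_{<\ell'}\Rightarrow x=o+1]_{\ell'}$, or $[H_{<\ell'}\Rightarrow x=z]_{\ell'}$ for a position $z$ of level $\ell'$ in $H$. These statements, the given one, and the members of $H_{<\ell}$ are at most $2\Lambda+1$ facts. They entail $[H_{<\ell}\Rightarrow v=u+c]_\ell$, which is therefore in $\Phi$.

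If $\ell<\Lambda$, the equation holds because offsets are respected. If $\ell=\Lambda$, then $c=0$ because $H$ is a context, so the equation holds as well. Hence all statements in $\Phi$ are true.

By the translations above, the original facts in $\Phi$ and axiom $\delta_5$ hold. Axioms $\delta_3$ and $\delta_4$ hold because $\Phi$ is closed, and the remaining axioms hold by construction. ∎

**Lemma 16.** *Let $H$ be a context whose levels are below $\ell<\Lambda$, let $X$ be a free class of level $\ell$, and fix an $H$-assignment. Then $\mathcal F\cup\Phi$ has a model in which all positions in $H$ have value 1, the values on $X$ are increased by 1, and all other values at level $\ell$ are unchanged.*

*Proof.* If $X$ has no bit, then increasing its values gives another $H$-assignment, and Lemma 15 applies.

Otherwise, take a bit $x\in X$ and let $H^+=H\cup\{\mathsf{Bit}_\ell(x)\}$. The statement $[H^+\Rightarrow\bot]$ entails $[H\Rightarrow x=o]_\ell$. Since $X$ is free, $H^+$ is therefore a context. As $H^+_{<\ell}=H$, the two contexts have the same classes and offsets at level $\ell$. Take an $H^+$-assignment that makes the same free choices at level $\ell$ as the given one. The bits of $X$ change from 0 to 1, so all values on $X$ increase by 1, and the other classes of level $\ell$ keep their values. Lemma 15 applies again. ∎

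### Falsifying the Missing Facts

By Lemma 15 with $H=\emptyset$, the set $\mathcal F\cup\Phi$ is satisfiable. It remains to falsify each fact $\alpha\notin\Phi$ over $\Delta$ in some model of this set.

The models of Lemma 15 falsify $\alpha$ if it is a role fact, a level fact, an inactive fact $S_c(a)$ or $L(a)$, or a statement asserting a level that the position does not have in $\Phi$. If $\alpha=A_i^c(a)$ and $(a,i)$ has no level, we can give this position a value other than $c$. For each remaining original fact, it suffices to falsify a statement of its translation that is missing from $\Phi$. For a statement $[H\Rightarrow v=u+c]_\ell$ with $H\not\subseteq\Phi$, it suffices to falsify a missing member of $H$. This leaves two cases.

- Let $\alpha=\mathsf{Bit}_\ell(x)$, where $x$ has level $\ell$. We use the empty context and show that $x$ can have value 2. If $x\sim o$, the offset from $o$ to $x$ is 2, since otherwise $\alpha\in\Phi$. If $x$ is in a free class without bits, we choose value 2 for it. Otherwise $x$ has some offset $c$ from a bit in a free class, and $c\ne0$ since $\alpha\notin\Phi$. By Lemmas 15 and 16, $x$ can have both values $c$ and $c+1$, and one of these is 2.

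- Let $\alpha=[H\Rightarrow v=u+c]_\ell$, where $H\subseteq\Phi$ and $u$ and $v$ have level $\ell$. Then $H$ is a context, since $[H\Rightarrow\bot]$ and the level facts entail $\alpha$. If $\ell=\Lambda$, then $c\ne0$ because otherwise $H$ entails $\alpha$, so each $H$-assignment falsifies $\alpha$. If $\ell<\Lambda$ and $u\sim v$, the offset differs from $c$, and again each $H$-assignment falsifies $\alpha$. Otherwise some free class contains exactly one of $u$ and $v$. Lemmas 15 and 16 then give two models in which all positions in $H$ have value 1 and $v-u$ takes different values. One of them falsifies $\alpha$.

By Lemma 10, the extension $\mathcal F$ has a strong rewriting. ∎
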